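\documentclass[11pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\newcommand{\R}{{\mathbb R}}
\newcommand{\e}{\varepsilon}
\newcommand{\Or}{\mathcal O}
\newcommand{\El}{\mathcal E}
\newcommand{\Ho}{\mathcal H}
\newcommand{\bP}{\mathbf P}
\newcommand{\bR}{\mathbf R}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\by}{\mathbf y}
\newcommand{\pr}{\mathrm{pr}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}

\title{A Universal Bound on the Number of Impulses in Time-free $L^1$-optimal Transfers between Keplerian Ellipses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study minimum fuel transfers through elliptic orbits in the three-dimensional Kepler problem, with unlimited time and no constraint on the distance to the center. We prove that every optimal transfer consists of impulses whose number is bounded by an absolute constant, and that the optimal cost is a semi-algebraic function of the two orbits. The constant is not made explicit.
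\end{abstract}

\section{Introduction}

Agrachev and Kazandjian \cite{AK} study linear systems with the $L^1$-norm of the control as a cost, motivated by the fuel consumption of a spacecraft. Their harmonic oscillator shows what to expect from a conservative drift. As the horizon grows, the thrust concentrates at isolated points of the orbit, and the limit cost is that of an impulsive control. For linear systems, the number of impulses needed does not exceed the dimension \cite{Ne}. For the Kepler problem, Edelbaum asked in 1967 how many are needed \cite{Ed}.

With unlimited time, the classical studies of coplanar, coaxial and neighboring ellipses found at most three finite impulses (see \cite{GD,Ma,Mc}). We know of no published bound for a general pair of ellipses. Recent works fix the number of impulses in advance \cite{Av,ST} or search for it numerically \cite{TJ}. The maximum principle alone gives no bound, since extremals may have arbitrarily many impulses or be singular (see \cite{ABM,CCC} for singular extremals of $L^1$ problems).

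In this paper, we show that one bound works for all pairs of ellipses, whatever their sizes, eccentricities and relative position. An identity for the switching function shows that a very long sequence of impulses contains a long, slowly varying part. On such a part we construct seven independent variations which lower the cost, and six terminal conditions cannot forbid all of them.

Several ingredients are classical. The reduction to the space of orbits is due to Contensou \cite{Co}, and the form of the co-vector to Lawden \cite{La}. Algebraic relations between two consecutive impulses go back to Marchal \cite{Ma} and Small \cite{Sm}; the equalities in Proposition~\ref{order} are of this kind. The idea of bounding the number of switchings by the index of a symplectic second variation comes from Agrachev and Gamkrelidze \cite{AG}. Singular arcs are treated with the tests of \cite{KKM,Ku,Ro}.

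\section{Infinite Horizon}

We consider the system
$$
\dot r=v,\quad \dot v=g(r)+u,\qquad g(r)=-r/|r|^3,\quad r,v,u\in\R^3,\ |u|\le1.
$$
Let $\El$ be the domain where the energy $E=|v|^2/2-1/|r|$ is negative and $L=|r\times v|$ is positive. The free orbits in $\El$ form a 5-dimensional manifold $\Or$, and the projection $\pr:\El\to\Or$ is a circle bundle. The eccentricity is denoted by $e$. Given $o_0,o_1\in\Or$, let $\mu_\infty(o_0,o_1)$ be the infimum of $\int|u|\,dt$ over trajectories in $\El$, of any duration, which start on $o_0$ and end on $o_1$.

Waiting costs nothing, so we take the spent fuel $s$ as the parameter. A \emph{transfer} of cost $\ell$ is a Lipschitz curve $o:[0,\ell]\to\Or$ such that
$$
o'(s)\in\mathrm{conv}\{d\pr_{(r,v)}(0,\xi):\ (r,v)\in o(s),\ |\xi|\le1\}.
$$
An \emph{impulse} is an arc $s\mapsto\pr(r,v+s\xi)$ with fixed $r,v$ and $|\xi|=1$. Thus a velocity jump distributed over several revolutions counts as one impulse.

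As is well known \cite{Co,Mc}, $\mu_\infty$ is the infimum of the costs of transfers. Indeed, any trajectory projects to a transfer. Conversely, a transfer is approximated by finitely many impulses, and an impulse by short burns on successive revolutions. The remaining error is corrected at a small cost, because the linearization along an orbit is controllable. A transfer is \emph{optimal} if its cost equals $\mu_\infty$.

\begin{theorem}\label{main}
There exists an absolute constant $N_*$ such that any optimal transfer between any two orbits of $\Or$ is a concatenation of at most $N_*$ impulses.
\end{theorem}

The proof occupies Sections 3--6. Before it, we recall when optimal transfers exist. Let $V=\bigl(\sqrt{2(1+e)}-1-e\bigr)/L$ be the cost of reaching the escape velocity at the pericenter.

\begin{prop}\label{exist}
We have $\mu_\infty(o_0,o_1)\le V(o_0)+V(o_1)$, and the right-hand side is a limit of costs of transfers with at most four impulses. If the inequality is strict, then an optimal transfer exists.
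\end{prop}

\noindent{\bf Proof.} Raise the apocenters of both orbits to the same large radius and join them by a circular orbit. This is the classical bi-parabolic construction, and it proves the first statement.

On an orbit with $e\ne0$, formulas (\ref{lawden}) below give $|\partial_vV|^2=c_1/|r|+c_2+c_3|r|+c_4|r|^2$ with $c_1,c_4\ge0$. This is convex in $|r|$, so the maximum is attained at an apsis. At the apsides $|\partial_vV|$ equals $1$ and $2-\frac1w-\frac w{1+w}\in(0,1)$, where $w=\sqrt{(1+e)/2}$. Since $V$ is locally Lipschitz, $|V'|\le1$ along any transfer.

Hence $2V\ge V(o_0)+V(o_1)-\ell$ along a transfer of cost $\ell$. Moreover, $|L'|\le1/|E|$, $|E'|\le2/L$ and $2|E|L\ge V$. If the inequality in the statement is strict, then $\log L$ and $\log|E|$ stay bounded on a minimizing sequence. Such a sequence stays in a compact set, and Filippov's theorem applies. $\square$

\begin{corollary}
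For any $o_0,o_1\in\Or$, the cost $\mu_\infty(o_0,o_1)$ is the infimum over transfers with at most $\max(N_*,4)$ impulses. It is a semi-algebraic function of the angular momentum and eccentricity vectors of $o_0$ and $o_1$.
\end{corollary}

\noindent The second statement follows from the first one by the Tarski--Seidenberg theorem.

\section{Extremals}

\subsection{Contacts}

We write co-vectors on $\El$ as $p\cdot dv-\dot p\cdot dr$, treat $p,\dot p$ as independent coordinates, and set
$$
H=p\cdot g(r)-\dot p\cdot v,\quad h=\tfrac12|p|^2,\quad a=p\cdot\dot p,\quad \chi=-r\cdot\dot p,\quad K=r\times\dot p-v\times p.
$$
The Hamiltonian field $\vec\varphi$ of a function $\varphi$ is $(\delta r,\delta v,\delta p,\delta\dot p)=(-\varphi_{\dot p},\varphi_p,-\varphi_v,\varphi_r)$. Our sign convention is $\sigma(\vec\varphi,\vec\psi)=\{\varphi,\psi\}=\vec\varphi\,\psi$. Dots denote derivatives along $\vec H$, so that $a=\dot h$.

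A co-vector $\lambda\in T^*_o\Or$ is the same thing as a trajectory of $\vec H$ over $o$ with $H=0$. Let $\theta$ be the polar angle on $o$ and $\rho=L^2/|r|=1+e\cos(\theta-\theta_0)$. The radial, transverse and normal components $S,T,W$ of $p$ have the following form \cite{La}:
\begin{equation}\label{lawden}
T=k+n,\quad W=\frac m\rho,\qquad k=\frac{dS}{d\theta},\quad n=\frac{k+D}\rho,\quad \chi=\frac{k+D}L.
\end{equation}
Here $S$ and $m$ are linear combinations of $\cos\theta,\sin\theta$, while $D$ and $\beta^2=S^2+k^2$ are constant on the orbit.

By the Pontryagin maximum principle, an optimal transfer has a lift $\lambda(s)$ with $\max_\theta|p|=1$. Points of the orbit where $|p|=1$ are called \emph{contacts}. For almost every $s$, the derivative $\lambda'(s)$ is an average of the vectors $\vec h$ taken at the contacts. Along $\vec h$ we have $v'=p$, and $r,p,\dot p$ are constant. The vector $K$ is constant along the whole extremal. A transfer may be \emph{reversed}; this changes the signs of $s$ and $\lambda$.

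The contacts are the zeros of the non-negative trigonometric polynomial
\begin{equation}\label{Q}
Q=\rho^2(1-|p|^2)=(1-\beta^2)\rho^2-2k(k+D)\rho-(k+D)^2-m^2
\end{equation}
of degree at most 3. If $Q\not\equiv0$, their multiplicities are even and add up to at most 6. A contact is \emph{degenerate} if its multiplicity exceeds 2.

At the two opposite points where $k=\pm\beta$, the inequality $|T|\le1$ gives $(1+\rho)\beta\pm D\le\rho$. Adding these inequalities, we obtain
\begin{equation}\label{beta}
\beta\le\tfrac12,\qquad |n|\le\tfrac32.
\end{equation}

\subsection{The switching function}

The problem is invariant under the scaling $(r,v,p,\dot p)\mapsto(cr,c^{-1/2}v,p,c^{-3/2}\dot p)$. The following functions are defined for $|r|=1$ and are extended by this scaling. We split vectors into radial and horizontal parts,
$$
v=xr+\by,\quad p=Sr+\bP,\quad \dot p=-\chi r+\bR,\qquad y=|\by|,\quad P=|\bP|,
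$$
and introduce a parameter $z\in\R\cup\{\infty\}$:
\begin{gather*}
N=y^2+z^2,\qquad M=2-y^2-2xz+z^2,\qquad C=P^2-\chi^2,\\
J=\by\cdot\bP-\chi+Sz=yk+Sz,\qquad \bZ=\chi\by-\bP+z\bR,\\
G_1=|\bZ|^2/M,\quad G_2=2J^2/N,\quad G=G_1+G_2,\quad f=G-C,\quad \gamma=f+za.
\end{gather*}
Note that $\bP\cdot\bZ=\chi J-C+za$. The given point carries the index 1 or no index. The index 2 refers to the point of the same orbit at the angle $\phi$ from it, where $z=y\cot(\phi/2)$.

\begin{lemma}\label{ident}
If $H=0$, then $\frac M2(h_2-h_1)=\gamma$.
\end{lemma}

\noindent{\bf Proof.} We have $L=y$, $\cos\phi=1-2y^2/N$, $\sin\phi=2yz/N$ and $\by\cdot\bR=\chi x-S$. Formulas (\ref{lawden}) give
\begin{equation}\label{two}
\frac{\rho_2}{\rho_1}=\frac MN,\quad k_1-k_2=\frac{2yJ}N,\quad S_1+S_2=\frac{2zJ}N,\quad (n_2-n_1,W_2-W_1)=\frac{2\bZ}M,
\end{equation}
and $yn_2=(\chi N-2J)/M$. Therefore
\begin{align*}
|p_2|^2&=S^2+(k_1+n_2)^2+W_2^2+2(k_2-k_1)n_2\\
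&=S^2+\Bigl|\bP+\frac{2\bZ}M\Bigr|^2-\frac{4J(\chi N-2J)}{MN}=|p_1|^2+\frac{4\gamma}M.\qquad\square
\end{align*}

The subscript $s$ denotes the derivative along $\vec h$ with $z$ fixed. We have $\bZ_s=\chi\bP$, $M_s=-2(J+\chi)$, $J_s=P^2$ and $N_s=2\by\cdot\bP$. Hence
\begin{equation}\label{gs}
\frac M2\gamma_s=JB+\chi\gamma,\qquad B=\Bigl(\chi^2+G_1-\frac{2\chi J}N\Bigr)+\frac{2M}N\Bigl(P^2-\frac{J\,\by\cdot\bP}N\Bigr).
\end{equation}

Now let point 1 be a contact. Then $a=0$ and $G\le C$ for all $z$. In particular, $2\beta^2\le C\le1$. We set
$$
\kappa=-\ddot h=1-3S^2-|\dot p|^2\ge0;
$$
the contact is degenerate if and only if $\kappa=0$. We decompose horizontal vectors along and across $\bP$ and put $x_0=x-Sy_\parallel/P$. The equalities $a=H=0$ read
\begin{equation}\label{H0}
PR_\parallel=\chi S,\qquad S=\chi x_0-y_\perp R_\perp.
\end{equation}
Substituting $PZ_\parallel=\chi J-C$ and $Py_\parallel=J+\chi-Sz$, we obtain
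\begin{equation}\label{Phi}
\begin{gathered}
M\gamma=(1+2M/N)J^2-\Phi(z),\\
\Phi(z)=(C/P^2-R_\perp^2)z^2-2(Cx_0+\chi y_\perp R_\perp)z+C-P^2y_\perp^2.
\end{gathered}
\end{equation}
The polynomial $\Phi$ is non-negative, and its leading coefficient equals $\kappa+3S^2$. During an impulse, $\Phi,C,\kappa,S,\chi$ do not change.

Let $\Ho$ be the set where $|r|=P=1$, $x=S=0$, $\chi=\pm1$, $\by=\chi\bP$, $\bR=0$. It corresponds to tangential thrust on a circular orbit. On $\Ho$ we have $K=0$ and $J\equiv0$, $\bZ\equiv0$, $Q\equiv0$. The inequality $G\le C$ at $z=0$ and $z=\infty$, together with $H=0$, shows that \emph{any contact lies at distance $O(\sqrt C)$ from $\Ho$}.

\begin{prop}\label{order}
Let 1 and 2 be distinct contacts. Then the derivative of $h_2$ along the impulse at 1 has the sign of $\chi_1-\chi_2$, which is also the sign of $J$ and of $\Delta=k_1-k_2$. Set
$$
\nu=\frac{(n_2-n_1)^2+(W_2-W_1)^2}{4\sin^2(\phi/2)},\qquad \omega=\nu+n_1n_2.
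$$
Then
\begin{equation}\label{rel}
\begin{gathered}
C_2-C_1=(\rho_1-\rho_2)\nu,\qquad (\rho_1-\rho_2)\omega=\Delta(n_1+n_2-k_1-k_2),\\
\rho_2\nu\le C_1,\qquad \rho_2\omega\ge\tfrac14-\tfrac32|\Delta|.
\end{gathered}
\end{equation}
\end{prop}

\noindent{\bf Proof.} By (\ref{two}), $G_1=\rho_2\nu$ and $G_2=\Delta^2/(2\sin^2(\phi/2))$. The first bracket in $B$ equals $\rho_2\omega$, and $\omega\ge(n_1+n_2)^2/4\ge0$. The second bracket is positive, because $|J\,\by\cdot\bP|/N\le P\sqrt{C/2}<P^2$. Thus $B>0$, and the first statement follows from (\ref{gs}).

The equation $\gamma=0$, written from each of the two points, gives $C_1=\rho_2\nu+G_2$ and $C_2=\rho_1\nu+G_2$. On the other hand, $C_j=1-\beta^2+k_j^2-\rho_jn_j^2$ and $\rho_1n_1-\rho_2n_2=\Delta$. Comparing the two expressions for $C_2-C_1$, we get the equalities in (\ref{rel}). Finally, $\rho_2\omega=P^2-G_2-n_1\Delta$ and $G_2\le2\beta^2$, so the last inequality follows from (\ref{beta}). $\square$

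\medskip
If a second contact has $J=0$, then $\Phi(z)=0$, and by (\ref{Phi}) the impulse at 1 gives
\begin{equation}\label{convex}
M\gamma=(1+2M/N)P^4s^2>0,\qquad s\ne0.
\end{equation}
So an impulse of an extremal can neither start nor end in the presence of such a contact.

\section{Second Variation}

A \emph{chain} is an optimal transfer formed by finitely many, and at least two, impulses of positive costs $\tau_i$, where consecutive impulses are applied at distinct points. The passage from impulse $i$ to impulse $i+1$ is the \emph{switch} $i$. We equip each chain with an extremal lift. If the chain lies in a plane, we take the lift with $W\equiv0$; this is possible, since deleting the normal component does not increase $|p|$.

For every switch, choose a local diffeomorphism $\Psi_i$ of $\El$ which preserves each orbit, commutes with the Kepler flow, and sends the end of impulse $i$ to the start of impulse $i+1$. We identify the tangent spaces to $T^*\El$ along the extremal by the cotangent lifts of the $\Psi_i$ and by the flow of $\vec h$. These identifications preserve $\sigma$. Let $X_i$ be the vector $\vec h$ of impulse $i$.

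\begin{lemma}\label{index}
Let $\xi_1,\xi_2,\ldots$ be arbitrary multiples of the vectors $X_i$ and of the vectors $\vec H$ before and after the impulses, listed in chronological order. The quadratic form $\mathcal W=\sum_{j<l}\sigma(\xi_j,\xi_l)$ is non-positive on a subspace of codimension at most 6.
\end{lemma}

\noindent{\bf Proof.} Replace the velocity jumps $\tau_ip_i$ by arbitrary vectors $w_i$. Insert free motions of durations $t_i$, of any sign, at the switches and at both ends. Together with the maps $\Psi_i$, this defines a transfer of cost $\sum|w_i|$ with an endpoint $\mathcal F(t,w)\in\El$.

A co-vector which annihilates the image of $d\mathcal F$ gives a solution $\tilde p$ of the adjoint system with $H=0$ on all free arcs. At every impulse it satisfies $\tilde p=0$ and $\dot{\tilde p}\cdot p_i=0$. By (\ref{lawden}), a non-zero $\tilde p$ can vanish at two points of an orbit only if these points are opposite and $\tilde p$ is normal to the orbit. In that case both impulses lie in the plane of the orbit. Hence $\mathcal F$ is a submersion unless the chain is planar. For a planar chain all variations below are planar, and we use the planar endpoint map, which is a submersion.

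Therefore the Hessian of $\langle\lambda,\mathcal F\rangle-\sum|w_i|$ is non-positive on $\ker d\mathcal F$. The partial derivatives of this function are $H$ and $p-w_i/|w_i|$, so the Hessian equals
$$
\sum\delta t_i\,\delta H+\sum\delta w_i\cdot\delta(p-w_i/|w_i|).
$$
On the kernel, this expression does not depend on the variation of the final co-vector. We may thus assume that the variation of the co-vector is zero at the initial point. Take $\delta w_i=c_ip+\tau_i\delta p$. The expression becomes
$$
\sum\delta t_i\,\delta H+\sum c_i\,\delta h+\sum\tau_i(\delta h)^2,
$$
and the first two sums form $\mathcal W$. $\square$

\medskip
Consider an interior impulse $i$, scaled to $|r|=1$. At its start, the previous point of thrust has a parameter $z_-$. At its end, the next one has a parameter $z_+$. Indices $\pm$ refer to these two situations, and $[\varphi]=\varphi_+-\varphi_-$. By Proposition~\ref{order} and (\ref{convex}),
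\begin{equation}\label{J}
J_-<0<J_+,\qquad [J]=P^2\tau+S[z].
\end{equation}
In particular, $\Delta>0$ at every switch, and $\chi$ strictly decreases from one impulse to the next.

By Lemma~\ref{ident}, $\vec\gamma_\pm=\frac{M_\pm}2(X_{i\pm1}-X_i)$ modulo $\vec H$. Given numbers $A_-,A_+,b$, we take in Lemma~\ref{index} the vectors $A_-\vec\gamma_-+\frac b\tau\vec H$ at the start of the impulse and $-A_+\vec\gamma_+-\frac b\tau\vec H$ at its end. We call this variation a \emph{window}. Its \emph{gain} $q$ is the value of $\mathcal W$, and its \emph{residual} $\zeta$ is the sum of its vectors.

The impulse transforms $H$ into $H-\tau a$, and $\{H,a\}=-\kappa$. With $F=\{a,f\}$, we find
\begin{equation}\label{q}
\begin{gathered}
\zeta=A_-\vec f_--A_+\vec f_++(b-[Az])\,\vec a,\\
q=-A_-A_+\{\gamma_-,\gamma_+\}-b(A_-F_-+A_+F_+)-[A^2JB]-\kappa b^2/\tau.
\end{gathered}
\end{equation}
The term $[A^2JB]$ comes from the pairs $X_{i\pm1},X_i$ inside $\vec\gamma_\pm$. If $b=[Az]$, then
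\begin{equation}\label{q2}
q=-A_-A_+\{f_-,f_+\}-[A^2(zF+JB)]-\kappa b^2/\tau.
\end{equation}
For windows without common switches, taken with coefficients $c_i$, we have
\begin{equation}\label{gram}
\mathcal W=\sum c_i^2q_i+\sum_{i<j}c_ic_j\,\sigma(\zeta_i,\zeta_j).
\end{equation}

\section{Long Chains}

\begin{theorem}\label{chains}
The number of impulses in a chain is bounded by an absolute constant.
\end{theorem}

We argue by contradiction. In this section, $\tau_i$ is measured in the scale where $|r_i|=1$.

\subsection{Slow variation}

\begin{lemma}\label{few}
For any $\e>0$, the number of switches with $\Delta\ge\e$ in a chain is bounded by a constant which depends only on $\e$.
\end{lemma}

\noindent{\bf Proof.} Since $\chi$ is strictly monotone and chains can be reversed, it is enough to count switches with $\chi_1>\chi_2>0$. We claim that, for such a switch,
\begin{equation}\label{incr}
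C_2-C_1\ge c\Delta^4-c'\Delta|K|^2/\chi_2^2
\end{equation}
with absolute positive constants.

Here $n_1,n_2>0$. By (\ref{rel}), $C_2-C_1=\frac\nu\omega\Delta(n_1+n_2-k_1-k_2)$, where $0\le\nu/\omega\le1$. The radial component of $K$ is $-yW$ and $\chi=yn$, so $|W_j|\le\frac32|K|/\chi_2$. Since $\Delta\le1$, the claim is evident if $W_j^2>\frac12$ for some $j$.

Otherwise $T^2-k^2\ge\frac34-W^2\ge\frac14$ and $T>k$ at both points. Hence $T>|k|$, $n\ge\frac16$ and
$$
n-k=T-2k\ge\sqrt{\tfrac34+k^2}-2k-2W^2\ge\tfrac32(\tfrac12-k)-2W^2.
$$
It follows that $n_1+n_2-k_1-k_2\ge\frac32\Delta-2W_1^2-2W_2^2$. Moreover, $k=(1-\beta^2-n^2-W^2)/(2n)$ is a Lipschitz function of $(n,W)$. Thus $\nu$ and $\nu/\omega$ are bounded below by a multiple of $\Delta^2$. This proves (\ref{incr}).

Let $j$ be the last of these switches with $\Delta\ge\e$. On its orbit, $L\chi_j\ge\e$ and $L|K|\le4$, because $|v|\le\sqrt2$ and $|\dot p|\le1$ at a contact with $|r|=1$. Further, $L\chi=\rho n\le3$ implies $\chi_i/\chi_{i+1}\ge1+\Delta_i/3\ge\exp(\Delta_i/4)$. Hence $\sum_{i<j}\Delta_i|K|^2/\chi_{i+1}^2=O(\e^{-2})$. We sum (\ref{incr}), use $0\le C\le1$, and obtain $\sum_{i<j}\Delta_i^4=O(\e^{-2})$. $\square$

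\medskip
A \emph{run} is a sequence of chains, whose impulses are numbered by intervals exhausting $\mathbb Z$, such that $\tau_i\to0$ and $\Delta_i\to0$ for every fixed $i$.

If Theorem~\ref{chains} fails, then a run exists. Indeed, by Lemma~\ref{few}, a long enough chain has $\lfloor1/\e\rfloor$ consecutive switches with $\Delta<\e$. During an impulse $k_s=(P^2-kT)/y\ge\frac16$, while $|k|\le\frac12$. So $\sum\tau_i\le12$ between these switches, and some block of about $\e^{-1/2}$ impulses has $\sum\tau_i=O(\sqrt\e)$.

The symbols $o,O,\lesssim$ refer to the limit along the run, with the numbers of the impulses fixed. We pass to diagonal subsequences without mention, so that all the ratios considered have finite or infinite limits. We can also \emph{recenter} a run, that is, shift the numbering by an index which tends to $+\infty$ sufficiently slowly. If the limits of some quantities tend to 0 as $i\to+\infty$, then all these limits are 0 after recentering.

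We scale the chains so that $|r_0|=1$ and set $\eta=\sqrt{C_0}>0$. By (\ref{rel}), $M/N\to1$ at every switch, $|r_i|\to1$ and $C_i/C_0\to1$. In particular, $\beta\lesssim\eta$. Also $J/N\to0$, because $(2J/N)^2=\Delta(n_1-n_2M/N)$.

The orbits of a run may approach parabolic or rectilinear ones, but our estimates remain uniform. Indeed, $v,p,\dot p$ are bounded at the contacts. Since $M-N=2(1-y^2-xz)$ and $M/N\to1$, both $M$ and $N$ are comparable to $1+z^2$ at a switch. So $f$ is smooth near the limit of each switch, including the value $z=\infty$.

We say that a switch is \emph{near} if $z\to\infty$, and \emph{far} otherwise. It is \emph{weak} if $J=o(\eta)$. These notions are the same from both sides of the switch, since $z/y$ and $J/y$ only change sign. An impulse is \emph{long} if $\tau\gtrsim\eta$, and \emph{short} if $\tau=o(\eta)$.

The maps $\Psi_i$ and their inverses can be taken with bounded derivatives. For a near switch we use the Kepler flow for a time which tends to 0. If $\eta\to0$, the orbits are almost circular, and we use the Kepler flow for a bounded time. In the remaining case we use the formulas
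$$
r_2=\frac{(z^2-y^2)r+2z\by}M,\qquad v_2=-\frac{M^2}{2N}\,\frac{\partial r_2}{\partial z}
$$
with $z$ fixed, on a hypersurface transversal to the flow, and extend the map by the flow. These formulas are regular in the limit, and the inverse passage has the same form.

\begin{lemma}\label{rigid}
For any impulse of a run, let $d=|[z]|/\sqrt{N_+N_-}$. Then
$$
\tau\lesssim|J_\pm|,\qquad \eta\,d\lesssim\frac{|J_+|}{\sqrt{N_+}}+\frac{|J_-|}{\sqrt{N_-}}.
$$
\end{lemma}

\noindent{\bf Proof.} By (\ref{Phi}), $(J_\pm\mp P^2\tau)^2\le\Phi(z_\pm)=(3+o(1))J_\pm^2$. This gives the first estimate.

Suppose that all coefficients of $\Phi$ are $o(C)$. The two extreme coefficients give $y_\perp R_\perp=\pm C/P^2+o(C)$, and then the middle one gives $x_0=\mp\chi/P^2+o(1)$. By (\ref{H0}), $S\to\mp1$, which contradicts (\ref{beta}). Thus the non-negative binary form $\Phi$ has an eigenvalue $\gtrsim\eta^2$. Such a form is $\gtrsim\eta^2d^2$ on at least one of the unit vectors proportional to $(1,z_\pm)$. $\square$

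\medskip
In particular, if both switches of an impulse are weak, then $[z]=o(\sqrt{N_\pm})$. We call the window with $A_\pm=1$, $b=[z]$ the \emph{unit window}.

\begin{lemma}\label{comp}
In a run, $F=-3SP^2+O(J)$ at a far switch, and
\begin{equation}\label{near}
-(zF+JB)=3P^2Sz+(3-7S^2+o(1))J
\end{equation}
at a near switch. If an impulse is long, or if both its switches are weak, then its unit window satisfies
\begin{equation}\label{unit}
q=3P^2(2[J]-P^2\tau)-\kappa[z]^2/\tau+o([J]),\qquad |\zeta|^2=o([J]).
\end{equation}
\end{lemma}

\noindent{\bf Proof.} The computation is given in the Appendix.

\medskip
We need to estimate the negative term in (\ref{unit}). At the two ends of the impulse, set $\Lambda_\pm(z)=-M\gamma/(z-z_\pm)^2$. Then
$$
Q=4N_\pm\sin^2\frac\phi2\,\sin^2\frac{\phi-\phi_\pm}2\;\Lambda_\pm,
$$
so $\Lambda_\pm$ is a non-negative trigonometric polynomial in $\phi$ of degree at most 1. At any contact, $d^2Q/d\theta^2=2\rho\kappa$. Hence
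\begin{equation}\label{ends}
\Lambda_\pm(\infty)=\kappa_i,\qquad \Lambda_\pm(z_\pm)=(1+o(1))\kappa_{i\pm1}.
\end{equation}
Now compare (\ref{Phi}) at the two ends, for the same value $z=z_\mp$. The ratio $M/N$ changes by $O(\tau/\sqrt N)$, and $J/\sqrt N\to0$ under either hypothesis of (\ref{unit}). Under these hypotheses we obtain
\begin{equation}\label{cross}
\Lambda_\pm(z_\mp)\,[z]^2/\tau=3P^2(2|J_\mp|-P^2\tau)+o([J]).
\end{equation}

\subsection{Proof of Theorem~\ref{chains}}

By Lemma~\ref{index} and (\ref{gram}), a run cannot contain seven windows without common switches such that
\begin{equation}\label{seven}
q_i>0,\qquad \sigma(\zeta_i,\zeta_j)=o(\sqrt{q_iq_j}).
\end{equation}
In particular, only finitely many impulses of a run can satisfy both (\ref{unit}) and $q\gtrsim[J]$. We show in four steps that no run exists.

\medskip\noindent\underline{Step 1: a run has only finitely many long impulses.}

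Consider a long impulse. Then $\eta\to0$, $e=O(\eta)$ and $|J_\pm|\gtrsim\eta$. By symmetry, assume that $N_+\ge N_-$. Since $J_\pm=Sz_\pm+O(\eta)$, we have $[J]\lesssim J_+$. The sum of the two equalities (\ref{cross}) gives $P^2\tau\le(1+o(1))[J]$.

If $\kappa N_+=o(\eta^2)$, then $\kappa[z]^2/\tau=o(\eta)$, and (\ref{unit}) gives $q\gtrsim[J]$.

Now let $\kappa N_+\gtrsim\eta^2$. By (\ref{Q}), the third harmonic of $Q$ is $O(\beta^2e)=O(\eta^3)$. The same is then true for the first harmonic of $N_+\Lambda_+$. Hence $\Lambda_+=(1+o(1))\kappa$ everywhere. Formulas (\ref{unit}) and (\ref{cross}) give $q=6P^2J_++o([J])\gtrsim[J]$.

\medskip\noindent\underline{Step 2: the switches of a run cannot all be weak.}

Suppose that they are. Among any three consecutive impulses, there is one with
$$
\kappa_{i-1}+\kappa_{i+1}\ge\sqrt2\,\kappa_i.
$$
Otherwise, numbering them $1,2,3$, we would get $2\kappa_2<\sqrt2(\kappa_1+\kappa_3)<2\kappa_2$. Consider such an impulse.

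The product $N\Lambda_\pm$ is a non-negative quadratic polynomial in $z$ with leading coefficient $\kappa_i$. So its square root is $\sqrt{\kappa_i}$-Lipschitz. Since $[z]=o(\sqrt{N_\pm})$, formula (\ref{ends}) gives
$$
\Lambda_\pm(z_\mp)\ge(1-o(1))\kappa_{i\pm1}-o(\kappa_i).
$$
Adding the equalities (\ref{cross}), we obtain $\kappa_i[z]^2/\tau\le3\sqrt2P^2([J]-P^2\tau)+o([J])$. Therefore $q\ge3P^2(2-\sqrt2-o(1))[J]$ for infinitely many impulses, a contradiction.

\medskip\noindent\underline{Step 3: reduction to short impulses and near switches.}

By Step 1, after recentering all impulses are short. If $\eta\to0$, then $k$ increases by $o(\eta)$ during each impulse, decreases by $\Delta_i$ at the switches, and $|k|\le\eta$. So the limits of $\Delta_i/\eta$ are summable. After recentering, we have $\Delta_i=o(\eta)$ for all $i$; this is automatic if $\eta\not\to0$. Now every far switch is weak. Moreover, $|S|$ and $\bar k=yk$ are constant along the run up to $o(\eta)$.

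We need a better estimate of the cross terms. On an orbit of $\Ho$, all points are contacts with the same $\chi$. By Proposition~\ref{order}, their vectors $\vec h$, transported by the Kepler flow, span together with $\vec H$ an isotropic space. This space contains $\vec a$ and all $\vec f(z)$. Hence all brackets between $a$, $f(z)$ and their translates by the Kepler flow vanish on $\Ho$. When $\eta\to0$, they are $O(\eta)$ at our contacts, together with their derivatives in $z$ and in time. Omitting short impulses from the identifications changes such a bracket by $o(\eta)$. We arrive at the following rule, which holds by continuity also when $\eta\not\to0$.
\begin{quote}
$(*)$ Let two windows have bounded coefficients in (\ref{q}), and let the product of the maps $\Psi$ between them tend to the identity. Then $\sigma(\zeta_i,\zeta_j)$ may be computed, up to $o(\eta)$, as a bracket at one point, with the coefficients and the parameters $z_\pm$ replaced by their limits.
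\end{quote}

By Step 2 and recentering, there are near switches with arbitrarily large numbers. Suppose that the same is true for far switches. Then infinitely many impulses start with a far switch and end with a near one. For them, Lemma~\ref{rigid} gives $|S|\gtrsim\eta$. Take $A_-=1$, $A_+=-(\mathrm{sign}\,S)/z_+$ and $b=0$. By (\ref{q}) and Lemma~\ref{comp},
$$
q=-(\mathrm{sign}\,S)F_-+o(\eta)=3|S|P^2+o(\eta)\gtrsim\eta.
$$
By (\ref{two}), a near switch preserves $S$ up to $o(\eta)$. A far switch reverses $S$ up to $o(\eta)$ and has $z=-\bar k/S+o(1)$. Thus, in the limit, every far switch undoes the previous one. We choose the corresponding maps $\Psi$ to be mutually inverse in the limit.

Among our windows, take seven with the same sign of $S$ and without common switches. Their coefficients and parameters have the same limits, so $(*)$ gives (\ref{seven}). This contradiction shows that, after recentering, all switches are near.

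\medskip\noindent\underline{Step 4: near switches.}

Take $A_\pm=1/z_\pm$ and $b=0$, and set $A^2=A_+^2+A_-^2$. We call an impulse \emph{good} if $q\gtrsim\eta A^2$. The limit expression of every $\zeta/A$ is a multiple of $\vec f(\infty)$. By $(*)$ and (\ref{seven}), there are only finitely many good impulses.

We have $\{f_-,f_+\}=o(\eta)$ and $Sz_\pm=J_\pm-\bar k+o(\eta)$. If $S\not\to0$, then $|J_\pm|\to\infty$, and (\ref{q2}), (\ref{near}), (\ref{beta}) show that every impulse is good. So $S\to0$, and the same formulas give
\begin{gather}
\bar k(A_+-A_-)=J_+A_+-J_-A_-+o(\eta A),\label{kin}\\
q=3(A_+-A_-)(J_+A_++J_-A_-)+o\bigl(\eta A^2+|J_+|A_+^2+|J_-|A_-^2\bigr).\label{mass}
\end{gather}
If $A_+A_-<0$, the main term in (\ref{mass}) is $3(|A_+|+|A_-|)(|J_+A_+|+|J_-A_-|)$, and the impulse is good by Lemma~\ref{rigid}. Hence $A_+A_->0$ for all but finitely many impulses.

If $\bar k=o(\eta)$, then (\ref{kin}) and Lemma~\ref{rigid} show that $A_+/A_-\to1$ and that both switches of these impulses are weak. After recentering, this contradicts Step 2.

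Reversing the run if necessary, we may assume that $\bar k\gtrsim\eta$. Then $Sz_-<0$, hence $Sz_+<0$ for large $i$. So the limit $j_i$ of $|J|/\bar k$ at the switch $i$ belongs to $[0,1]$. By (\ref{kin}), $A_-/A_+\to(1-j_i)/(1+j_{i-1})$, and (\ref{mass}) gives
$$
\frac q{3\bar kA_+^2}\to\frac{(j_i+j_{i-1})(j_i-j_{i-1}+2j_ij_{i-1})}{(1+j_{i-1})^2}.
$$
For large $i$ the impulse is not good, so $j_i\le j_{i-1}/(1+2j_{i-1})$. Thus $j_i\to0$ as $i\to+\infty$. After recentering all switches are weak, which again contradicts Step 2. $\square$

\section{Singular Arcs}

To deduce Theorem~\ref{main} from Theorem~\ref{chains}, we have to show that an optimal transfer contains nothing but impulses. We fix its extremal lift $\lambda(s)$, $0\le s\le\ell$. A contact is \emph{lowest} or \emph{highest} if it minimizes or maximizes $\chi$ among the contacts of its orbit.

\begin{lemma}\label{loc}
As $s\searrow s_0$, the contacts of $\lambda(s)$ accumulate only at lowest contacts of $\lambda(s_0)$. As $s\nearrow s_0$, they accumulate only at highest ones.
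\end{lemma}

\noindent{\bf Proof.} Let $s_j\searrow s_0$, and let contacts $\theta_j$ of $\lambda(s_j)$ tend to $\theta_*$. Along a subsequence, the difference quotients of $\lambda$ tend to an average $Y$ of the vectors $\vec h$ at the contacts of $\lambda(s_0)$. The derivative along $Y$ of the value of $h$ at a lowest contact is non-positive. By Proposition~\ref{order}, only lowest contacts take part in the average.

The value of $h$ at $\theta_j$ is at least as large for $\lambda(s_j)$ as for $\lambda(s_0)$. So the derivative along $Y$ of the value at $\theta_*$ is non-negative. By the same proposition, $\theta_*$ is lowest. The second statement follows by reversal. $\square$

\begin{lemma}\label{pair}
If $0<s_0<\ell$ and $Q\not\equiv0$ at $s_0$, then distinct contacts have distinct values of $\chi$.
\end{lemma}

\noindent{\bf Proof.} Let $\chi_1=\chi_2$. By (\ref{rel}), $\rho_1=\rho_2$. So $k$ and $\rho$ are even functions of the angle $\theta$ measured from the bisector. Write $Q=(\cos\theta-\cos\theta_1)^2\Lambda$. The third harmonic of $Q$ is even, hence $\Lambda$ is even. Being non-negative, non-zero and of degree at most 1, it cannot vanish at $\pm\theta_1$. So both contacts are non-degenerate.

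No third contact has the same $\chi$: either $\beta\ne0$, or $Q$ has degree at most 2. After a reversal, we may assume that our pair is lowest. Let $h_1,h_2$ be the two local maxima of $h$, which are smooth functions of $\lambda$. By Lemma~\ref{loc}, $\lambda'=w\vec h_1+(1-w)\vec h_2$ just after $s_0$, with $0\le w\le1$. Set $\varphi=h_1-h_2$ and $\psi=\{h_2,h_1\}$. Then
$$
\varphi'=\psi,\qquad \psi'=-wc_1+(1-w)c_2,\qquad c_1=\vec h_1^2h_2,\quad c_2=\vec h_2^2h_1.
$$
By (\ref{convex}), $c_1,c_2>0$. We have $w=1$ where $\varphi>0$ and $w=0$ where $\varphi<0$. So the function $\psi^2/2+c_1\max(\varphi,0)+c_2\max(-\varphi,0)$ has derivative $O(|\varphi|)$ almost everywhere. It vanishes at $s_0$, hence identically, by the Gronwall inequality. Thus $w=c_2/(c_1+c_2)\in(0,1)$, and the arc is smooth.

We now argue as in Lemma~\ref{index}, with the two points and the two thrust vectors as controls. The endpoint map is a submersion. Otherwise $W_1=W_2=0$; as $n_1=n_2$ and $\Delta=0$, we would get $C=0$ and $Q\equiv0$.

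Let the points and directions follow the maxima, and take $\delta w=\xi'$, where $\xi$ is supported in a short interval. The form $\mathcal W$ becomes
$$
\iint_{t<s}\xi'(t)\xi'(s)\,\sigma(\vec\varphi(t),\vec\varphi(s))\,dt\,ds.
$$
Its kernel is smooth and equals $-(c_1+c_2)(s-t)+O((s-t)^2)$. Integration by parts gives $(c_1+c_2+o(1))\int\xi^2$ as the interval shrinks. This is positive on an infinite-dimensional space, which contradicts optimality. $\square$

\medskip
\noindent{\bf Proof of Theorem~\ref{main}.} Let $\Sigma$ be the set of $s\in(0,\ell)$ which have no neighborhood where the extremal consists of finitely many impulses. By Theorem~\ref{chains}, it is enough to prove that $\Sigma$ is empty. Suppose that it is not.

By the same theorem, each complementary interval consists of finitely many impulses. So the relatively closed set $\Sigma$ has no isolated points. By Lemmas \ref{loc} and \ref{pair}, if $Q\not\equiv0$ and the lowest contact is non-degenerate, then the extremal is an impulse just after $s$. The same holds for the highest contact just before $s$.

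\medskip\noindent\underline{Case $K=0$.}
At a contact we have $y_\perp=R_\perp=0$ and $R_\parallel=Px_0$. Then (\ref{H0}) gives $SC=0$, and $S=0$ implies $\kappa=C$. So a degenerate contact has $C=0$ and belongs, after scaling, to $\Ho$. Such contacts occur at every point of $\Sigma$, and by (\ref{convex}) no impulse can start or end there. Hence $\Sigma=(0,\ell)$.

The transfer then passes through coplanar circles with tangential thrust. Between the radii $1$ and $R>1$ it costs $1-R^{-1/2}$. The Hohmann transfer costs $(R-1)\sqrt{2/(R+R^2)}-(1-R^{-1/2})$, which is smaller. This is a contradiction.

\medskip
From now on $K\ne0$. If $Q\equiv0$, then $\beta\ne0$, since otherwise (\ref{Q}) gives $e=0$, $m=0$ and $K=0$. So the highest and the lowest contact are unique, and by Lemma~\ref{loc} the values of $s$ with $Q\equiv0$ are isolated.

Let $\Sigma'$ consist of the points of $\Sigma$ where $Q\not\equiv0$ and which are limits of $\Sigma$ from both sides. Its complement in $\Sigma$ is countable, so $\Sigma'$ is dense in $\Sigma$. At a point of $\Sigma'$, the highest and the lowest contact are both degenerate. Their multiplicities force them to coincide, so there is only one contact.

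\medskip\noindent\underline{Case $S\ne0$ at some point of $\Sigma'$.}
Among such points, choose $s_0$ with the least multiplicity, 4 or 6. Near $s_0$, all contacts have $S\ne0$. We use the formula
\begin{equation}\label{third}
\{h,\dddot h\}=p\cdot g''(p,p)=3S(3-5S^2)/|r|^4.
\end{equation}
It shows that the contact of an impulse with $S\ne0$ is non-degenerate. Otherwise $\kappa$, and hence $\dddot h$, would vanish all along the impulse.

Suppose that a complementary interval ends at $s_1\in\Sigma$ close to $s_0$. At $s_1$ we have the non-degenerate contact of the last impulse and a degenerate lowest contact. Their multiplicities are 2 and 4, so the multiplicity at $s_0$ is 6. But the points of $\Sigma'$ just after $s_1$ have multiplicity 4, contrary to the choice of $s_0$. Hence $\Sigma'$ contains a neighborhood of $s_0$, on which the multiplicity is constant.

On this neighborhood the contact is a simple zero of a derivative of $Q$. So it moves smoothly in $T^*\El$, with a velocity $\vec h+c\vec H$. Differentiating $\dddot h=0$, we get $\{h,\dddot h\}+c\,h^{(4)}=0$. After a reversal, $S>0$. Then $h^{(4)}<0$ and $c>0$. Our arc is thus a trajectory $r(t)$ with the thrust $p/c$. The second variation of its cost $\int|\ddot r-g(r)|\,dt$ is
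$$
\int\Bigl(c\,|(\ddot\xi-g'\xi)^\perp|^2-p\cdot g''(\xi,\xi)\Bigr)dt,
$$
where $\perp$ is the projection orthogonal to $p$.

Take $\xi=\mathrm{Re}\bigl(\exp(ijt)(\varphi p+\xi_1/j+\xi_2/j^2)\bigr)$, where $\varphi$ is a bump function. Choose $\xi_1,\xi_2\perp p$ successively so as to cancel the terms of order $j$ and $1$ in $(\ddot\xi-g'\xi)^\perp$. By (\ref{third}), the second variation is negative for large $j$. This contradicts optimality; it is the argument behind the condition of Robbins \cite{Ro}.

\medskip\noindent\underline{Case $S=0$ on $\Sigma'$.}
Consider a degenerate contact with $S=0$. The leading coefficient of $\Phi\ge0$ vanishes, hence so does the middle one. Since $K\ne0$, we have $R_\perp^2=C>0$, and (\ref{H0}) gives $x=y_\perp=0$. By (\ref{Phi}), $M\gamma$ is then an affine function of $1/N$. So another contact can only be the opposite point, unless $Q\equiv0$. Moreover, $v$, $p$ and $K$ are parallel to each other and orthogonal to $r$.

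Take $s_0\in\Sigma'$. At all points of $\Sigma$ near $s_0$ there is a contact of this kind, and it is the only contact. The same holds on the complementary intervals near $s_0$, because an impulse preserves $S$ and $\kappa$. So the thrust is tangential near $s_0$, and the plane of the orbit is fixed. The direction of $r$ is orthogonal to $K$ in this plane, so it is fixed too. Thrust applied in a fixed direction from the center does not change the radius of the orbit in that direction. Hence the extremal is one impulse near $s_0$, which contradicts $s_0\in\Sigma$. $\square$

\section{Conclusion}

For time-free transfers between Keplerian ellipses, Edelbaum's question has a finite answer which does not depend on the orbits. The infinite horizon problem thus reduces to a semi-algebraic problem of fixed dimension. Our proof uses compactness and gives no numerical value of $N_*$; the best value remains to be found. Transfers of prescribed duration and constraints on the distance to the center are not covered.

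\section*{Appendix}

\subsection*{Proof of Lemma~\ref{comp}}

At a switch we have $f=f_z=0$. So, when we differentiate $f$, the parameter may be varied in any convenient way. Put $w=v+\vartheta r$, where $\vartheta=z-x$ for $|r|=1$. Without the normalization of $|r|$, we have $f=|r||\bZ|^2/M+2J^2/N-C$, where
\begin{gather*}
\bZ=(r\cdot w)\dot p+\chi w-\bP/|r|,\qquad M=2/|r|-|v|^2+\vartheta^2|r|^2,\\
N=|w|^2,\qquad J=w\cdot p-\chi,\qquad C=P^2-|r|\chi^2.
\end{gather*}

\noindent\underline{The bracket $F$.}
The field $\vec a$ is $\delta r=-p$, $\delta v=\dot p$. Choose $\delta\vartheta=J+\chi+\vartheta S$ and set $\alpha=\chi\vartheta+2S$. Using $a=0$ and $v\cdot\dot p=-S$, we find that $\delta|r|=-S$, that the horizontal part of $\delta\bZ$ is $-\alpha\bP$, and that
\begin{gather*}
\delta M=2\alpha+2\vartheta J,\qquad \delta J=S(J+\chi)-\vartheta P^2,\qquad \delta C=2SP^2+S\chi^2,\\
\delta N=2Sz\vartheta+2xJ+2\chi(z-2\vartheta)-2S.
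\end{gather*}
Since $G_1+G_2=C$, this gives
$$
F=-3SP^2+\frac2M\bigl(\alpha(G_2-\chi J)-\vartheta JG_1\bigr)+\frac{4J\,\delta J}N+G_2\Bigl(S-\frac{\delta N}N\Bigr).
$$
At a far switch $J\to0$, and so
\begin{equation}\label{far}
F=-3SP^2-(6\vartheta P^2+o(1))J/N,\qquad B=3P^2+o(1).
\end{equation}
At a near switch $J/z=S+o(1)$, and so
$$
zF=-3SP^2z-(6-12S^2+o(1))J,\qquad B=3-5S^2+o(1).
$$
This proves the first two statements.

\medskip\noindent\underline{The residual.}
For the unit window, $\zeta=\vec G_--\vec G_+$. The function $G$ vanishes to second order on $\Ho$. So $\vec G=O(\eta)$, together with its derivatives in $z$, and $|\zeta|\lesssim\eta d+\tau$. For two weak switches, this is $O([J])$ by Lemma~\ref{rigid}, and $[J]\to0$. For a long impulse, $\tau\lesssim\eta$ because $|k|\lesssim\eta$. Then $|\zeta|=O(\eta)$, while $\eta\to0$ and $[J]\gtrsim\eta$. In both cases $|\zeta|^2=o([J])$.

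By (\ref{J}), it remains to prove that $q+\kappa[z]^2/\tau=3P^2([J]+S[z])+o([J])$.

\medskip\noindent\underline{A long impulse.}
Here $\vec C=2\vec h-2\chi\vec\chi-\overrightarrow{|r|}+O(\eta)$. The three fields $\vec h$, $\vec\chi$, $\overrightarrow{|r|}$ change $(\bZ,J)$ by $(\chi\bP,P^2)$, $(\bP,0)$, $(-\by,1)$, respectively; for the last two we keep $w$ fixed. Since $\by=\chi\bP+O(\eta)$, we get
$$
\{C,G\}=2\chi\,\bP\cdot\bZ/M+4J/N+O(\eta^2)=6J/N+O(\eta^2).
$$
Therefore $-\{f_-,f_+\}=[6J/N]+O(\eta^2)$. By (\ref{near}) and (\ref{far}),
$$
-(zF+JB)=3P^2Sz+(6z^2/N-3+o(1))J
$$
at switches of both kinds. As $N=1+z^2+o(1)$, the result follows from (\ref{q2}).

\medskip\noindent\underline{Two weak near switches.}
The function $f(\infty)$ does not depend on $v$, so $f_s(\infty)\equiv0$. Hence $\{f_-,f_+\}=O(\eta d)+o(\tau)$, which is $o([J])$ by Lemma~\ref{rigid}. Moreover, $S\to0$. The result follows from (\ref{q2}) and (\ref{near}).

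\medskip\noindent\underline{Two weak far switches.}
Here $b=[z]=O([J]/\eta)=o(1)$. We expand at the start of the impulse and at $z=z_-$; point 2 is the previous point of thrust. The functions $\gamma$, $\gamma_s$ and $\{\gamma_-,\gamma\}$ vanish on $\Ho$ for all $z$. So the remainders in the first order Taylor formulas below are $O(\tau^2+\tau|b|+\eta b^2)=o([J])$.

By Lemma~\ref{ident}, the vector $\frac2M\vec\gamma+\vec h$ is tangent to $\{H=0\}$ and represents the impulse at point 2. Let
$$
\mathcal D=\tfrac2M\vec\gamma+\partial_s+c\,\partial_z,
$$
where the bounded number $c$ is chosen so that point 2 moves exactly by this impulse. Then $\mathcal D$ annihilates $h_2$, $a_2$ and $\chi_2$, and $\mathcal D\gamma=\gamma_s=O(J)$. On $\{H=0\}$, the function $\gamma_z$ is a combination of $\gamma$ and $a_2$ with smooth coefficients. So $\mathcal D\gamma_z=O(J)$.

The field $\vec\chi$ gives $\delta|r|=1$, $\delta\bZ=\bP$, $\delta M=-2$, $\delta C=-\chi^2$ and $\delta J=\delta N=0$. Hence $\{\chi,\gamma\}=P^2+O(J)$. From $J=\frac N2(\chi_1-\chi_2)$ we get $\mathcal DJ=-P^2+o(1)$. By (\ref{gs}) and (\ref{far}), $\frac M2\mathcal D\gamma_s=-3P^4+o(1)$. Up to $o([J])$, we now have
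\begin{align*}
\{\gamma_-,\gamma_+\}&=\tfrac M2(\mathcal D-\partial_s-c\,\partial_z)(\tau\gamma_s+b\gamma_z)\\
&=-3P^4\tau-\tfrac M2\bigl([\gamma_s]+c[\gamma_z]\bigr)=-3P^4\tau-3P^2[J],
\end{align*}
because $\gamma_z=0$ at both switches. Substituting this and (\ref{far}) in (\ref{q}), we obtain
$$
q+\kappa b^2/\tau=3P^4\tau+6P^2Sb+o([J])=3P^2([J]+S[z])+o([J]).\qquad\square
$$

\end{document}
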